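# Counting false discoveries on a tree: the ordinary false discovery rate of TreeBH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TreeBH procedure tests hypotheses organized in a tree and controls a selective error rate, a nested average of the false discovery proportions within the tested families. Its findings are usually reported as one list per level, and the selective guarantee does not bound the proportion of errors in such a list. We study this proportion when the leaf $p$-values are independent and are combined by Simes' rule. If the null $p$-values are uniform and the others have concave distribution functions, we prove that TreeBH with bound $q$ has ordinary false discovery rate at most $3q$, at every level and over the whole tree. This holds for every depth and shape, and the constant cannot be lowered below 2. Without concavity, no bound linear in $q$ holds beyond the first level. The worst case at level $L$ is then $q^{\gamma_L}$ up to logarithmic factors, where the exponents $1,\frac12,\frac12,\frac25,\frac38,\frac4{11},\frac13,\dots$ follow an explicit recursion and $\gamma_L\sim\sqrt{2/L}$.

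## Introduction

Bogomolov, Peterson, Benjamini and Sabatti [1] introduced TreeBH for studies that report discoveries at several resolutions, such as variants, variant–gene pairs and variant–gene–tissue triplets. It applies the Benjamini–Hochberg (BH) procedure [2] within each selected family, with a bound that shrinks according to the selection made above that family. For two levels it is the procedure of Benjamini and Bogomolov [3]. Its guarantee concerns the selective false discovery rate, which averages errors family by family.

A reader who is handed the list of rejected triplets will ask what fraction of that list is wrong. This is the ordinary false discovery rate (FDR). A numerical example in [3] shows that the average and the pooled proportions can be far apart. The authors of [1] note, on the basis of simulations, that controlling their selective rates often controls other level-specific rates as well. We ask whether this is a theorem, and how badly it can fail.

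Earlier guarantees for pooled rates concern other procedures. Yekutieli [4] applies BH at the same level $q$ in every selected family. He bounds the full-tree FDR by $2\delta^*q$ and the outer-node FDR by $2L\delta^*q$, where $L$ is the depth and $\delta^*\le1.44$. His analysis needs independence across the whole tree, which excludes parent $p$-values computed from their children. The methods in [5, 6], the p-filter [7], and Focused BH and its weighted form [8, 9] are designed to control pooled rates, but not the selective one. For TreeBH itself, we know of no bound on the pooled FDR beyond the first level that is free of the family sizes.

We give two answers for independent leaves. Under a common shape condition on the $p$-value distributions, the unmodified procedure controls the level-restricted, full-tree and outer-node rates at $3q$. Without that condition, the worst case is a power of $q$, and we determine the power for every depth.

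Section 1 describes the procedure and Section 2 the error rates. Section 3 states the results, and Section 4 gives examples that show the role of each assumption. The proofs are in the Supplementary Material.

## 1 A tree of families and the TreeBH procedure

The root is at level 0 and the leaves are at level $L$. A shorter branch can be prolonged by a *chain*, a sequence of nodes with one child each. We write $v\prec u$ when $v$ is a strict ancestor of $u$. The $m_v$ children of $v$ form a family, and the hypothesis at $v$ is the intersection of theirs. The set of true null leaves is $\mathcal H_0$.

Each leaf $j$ has a $p$-value $p_j$. Working upwards, each internal node is given the Simes $p$-value of its children,
$$p_v=\min_{1\le k\le m_v} m_v\,p_{(k)}/k .$$
Simes [10] proved that this is uniform when its inputs are independent and uniform. By monotonicity, it is valid when they are independent and valid.

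We consider TreeBH with the same target $q\in(0,1)$ at all levels.

> **TreeBH.** The root receives the bound $q$. A node $v$ that receives the bound $\beta$ applies BH at level $\beta$ to the $p$-values of its children. If $r_v$ children are rejected, each child receives the bound $\beta r_v/m_v$.

A node is rejected exactly when its $p$-value is at most the bound it receives. As observed in [1], every rejected internal node has a rejected child, and nothing is rejected below an unrejected node.

## 2 Error rates

Let $R_\ell$ and $V_\ell$ be the numbers of rejections and of false rejections at level $\ell$. For nonnegative weights $c=(c_1,\dots,c_L)$, not all zero, put
$$\mathrm{FDR}_c=\mathbb E\left(\frac{\sum_\ell c_\ell V_\ell}{\sum_\ell c_\ell R_\ell}\right),\qquad 0/0=0 .$$
A single nonzero weight gives the level-restricted rate $\mathrm{FDR}^\ell$, and equal weights give the full-tree rate. The outer nodes of TreeBH are its rejected leaves, so its outer-node rate is $\mathrm{FDR}^L$.

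With $\mathcal R$ the set of rejected leaves, the selective rate of [1] at level $L$ is
$$\mathrm{sFDR}^L=\mathbb E\sum_{j\in\mathcal R\cap\mathcal H_0}\ \prod_{v\prec j}\frac1{r_v}.$$
The ordinary rate replaces the product by $1/|\mathcal R|$. The two weights can be very different. A leaf reached through $L$ families with two rejections each has selective weight $2^{-L}$, although the whole list may have only $L+1$ entries.

## 3 Error rate control

Let $F_j$ be the distribution function of $p_j$. We use two assumptions.

- **A1.** The leaf $p$-values are independent, and $F_j(t)\le t$ for all $t\ge0$ and $j\in\mathcal H_0$.
- **A2.** For every leaf $j$, the ratio $F_j(t)/t$ is nonincreasing on $(0,q]$.

Assumption A2 holds for every concave $F_j$. This covers uniform null $p$-values together with the alternatives of one-sided or two-sided $z$-tests. The $F_j$ may differ from leaf to leaf.

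### 3.1 A universal bound

**Theorem 1.** *Under A1 and A2, for every tree and every choice of weights, TreeBH satisfies $\mathrm{FDR}_c\le 3q$.*

Under A1, TreeBH also controls the selective rates at all levels [1]. Running it with bound $q/3$ therefore controls the selective, level-restricted, full-tree and outer-node rates at $q$.

The constant is a product of two factors. If a new rejection never brought others with it, the thresholds at a level would sum to at most $2q$ times the length of the list. In fact one rejection can set off a cascade that raises thresholds along its whole branch. Under A2, such cascades cost a factor of at most $3/2$ on average, however deep the branch is.

### 3.2 The worst case without a shape condition

Define $\lambda_0=0$ and
$$\lambda_d=\max_{1\le n\le d}\Big\{1+\Big(1-\frac1n\Big)\lambda_{d-n}\Big\},\qquad \gamma_L=\frac1{1+\lambda_{L-1}}. \tag{1}$$
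By induction, $\lambda_d$ is nondecreasing. The first values are as follows.

| $L$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\lambda_{L-1}$ | 0 | 1 | 1 | 3/2 | 5/3 | 7/4 | 2 | 17/8 |
| $\gamma_L$ | 1 | 1/2 | 1/2 | 2/5 | 3/8 | 4/11 | 1/3 | 8/25 |

Let $W_L(q)$ be the supremum of $\mathrm{FDR}^L$ over all trees of depth $L$ and all distributions satisfying A1.

**Theorem 2.** *For each $L$ there are constants $a_L,A_L>0$ such that, for $0<q\le1/2$,*
$$a_L\,q^{\gamma_L}\ \le\ W_L(q)\ \le\ A_L\,q^{\gamma_L}\log^{3L}(1/q).$$
*The lower bound holds with uniform null $p$-values. Moreover, $|\lambda_d-\sqrt{d/2}|\le1/2$ for all $d$, so $\gamma_L\sim\sqrt{2/L}$.*

The upper bound does not involve the family sizes. It applies to every valid null $p$-value, including discrete and conservative ones. Cutting a tree at level $\ell$ preserves A1, so $W_\ell(q)$ is also the worst case of $\mathrm{FDR}^\ell$ in deeper trees.

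The exponent comes from a deterministic fact. Let $\mathcal R^j$ be the set of rejected leaves when $p_j$ is replaced by 0, and let $\alpha(j)$ be the bound that $j$ then receives. This is the largest value of $p_j$ at which $j$ is rejected.

**Proposition 1.** *For every $h\ge0$ there is $C_h\ge1$ with the following property. For every tree of depth at most $h$, all $p$-values, every bound $\beta$ at the root and every $K\ge3$,*
$$\sum_{j:\,|\mathcal R^j|\le K}\alpha(j)\ \le\ \beta\,\Lambda_h(K)\max(|\mathcal R|,1),\qquad \Lambda_h(K)=C_hK^{\lambda_h}\log^{2h}K .$$

Roughly, false discoveries that trigger at most $K$ rejections make up a fraction $qK^{\lambda_{L-1}}$ of the list, and the others make up a fraction $1/K$. Balancing these gives $q^{\gamma_L}$.

## 4 Examples

All three examples have two levels, and every family at level 2 contains a false null with $p$-value 0. Every such family is therefore selected and tested at level $q$.

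### 4.1 The constant is at least 2

Take $m$ families, each with one zero $p$-value and $n$ independent uniform nulls. By (3) below, the expected number $e$ of rejections in a family tends to $\sum_{a\ge1}aq^{a-1}=(1-q)^{-2}$ as $n\to\infty$. For fixed $n$, the law of large numbers gives $\mathrm{FDR}^2\to1-1/e$ as $m\to\infty$. Thus $\mathrm{FDR}^2$ can be arbitrarily close to $2q-q^2$ under A1 and A2.

### 4.2 A square root without A2

Let $K\ge2$ and $q=1/(2K^2)$. Take $K$ families of size $2K$. Each has one zero $p$-value, $K-1$ false nulls with $p$-value $(K+1)q/(2K)$, and $K$ uniform nulls.

A family whose null $p$-values all exceed $q$ makes one rejection. With probability at least $K^2(q/2)(1-q)^{K^2-1}\ge1/8$, exactly one null $p$-value in the tree is at most $q$, and it is at most $q/2$. Its family then makes $K+1$ rejections, so the list has one error among $2K$ entries. Hence $\mathrm{FDR}^2\ge\sqrt{2q}/16$.

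### 4.3 Positive dependence within families

Modify Example 4.1 so that, in each family, the nulls are one-sided $p$-values of normal statistics with any fixed common correlation $\rho>0$. The families remain independent, and the selective rates remain controlled [1, Theorem 3].

Given the common factor of a family, its null $p$-values are independent. With positive probability, that factor gives each of them a chance above $3/4$ of falling below $q/2$. For large $n$, BH then rejects at least half of the family with probability tending to one. So $e\to\infty$, and $\mathrm{FDR}^2$ can be arbitrarily close to 1. Neither theorem extends to positive regression dependence.

## Conclusions

For independent leaves with uniform nulls and concave alternatives, the lists produced by TreeBH have an ordinary FDR guarantee at the cost of a factor 3, with no penalty for depth. For arbitrary independent alternatives a weaker guarantee survives, and its exponent is $\gamma_L$.

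We have not determined the best constant in Theorem 1, which lies between 2 and 3, or whether the logarithms in Theorem 2 are needed. Theorem 1 also does not cover null $p$-values that violate A2. The configurations in the lower bound of Theorem 2 are finely tuned and should not be read as typical. Example 4.3 is the more relevant warning for applications with large, correlated families.

## References

[1] M. Bogomolov, C. B. Peterson, Y. Benjamini and C. Sabatti. Testing hypotheses on a tree: new error rates and controlling strategies. arXiv:1705.07529. Published version: *Biometrika* 108 (2021), 575–590.

[2] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57 (1995), 289–300.

[3] Y. Benjamini and M. Bogomolov. Selective inference on multiple families of hypotheses. *J. R. Stat. Soc. B* 76 (2014), 297–318. See also arXiv:1106.3670.

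[4] D. Yekutieli. Hierarchical false discovery rate-controlling methodology. *J. Amer. Statist. Assoc.* 103 (2008), 309–316.

[5] G. Lynch and W. Guo. On procedures controlling the FDR for testing hierarchically ordered hypotheses. arXiv:1612.04467.

[6] A. Ramdas, J. Chen, M. J. Wainwright and M. I. Jordan. A sequential algorithm for false discovery rate control on directed acyclic graphs. *Biometrika* 106 (2019), 69–86.

[7] R. F. Barber and A. Ramdas. The p-filter: multilayer false discovery rate control for grouped hypotheses. *J. R. Stat. Soc. B* 79 (2017), 1247–1268.

[8] E. Katsevich, C. Sabatti and M. Bogomolov. Filtering the rejection set while preserving false discovery rate control. *J. Amer. Statist. Assoc.* 118 (2023), 165–176.

[9] M. Bogomolov and S. Nandi. Leveraging the group structure of hypotheses for more powerful multiple testing with FDR control for the filtered rejection set. arXiv:2509.15444.

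[10] R. J. Simes. An improved Bonferroni procedure for multiple tests of significance. *Biometrika* 73 (1986), 751–754.

[11] Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29 (2001), 1165–1188.

[12] G. Blanchard and E. Roquain. Two simple sufficient conditions for FDR control. *Electron. J. Stat.* 2 (2008), 963–992.

[13] H. Finner and M. Roters. On the false discovery rate and expected type I errors. *Biom. J.* 43 (2001), 985–1005.

[14] W. J. Su. The FDR-linking theorem. arXiv:1812.08965.

## Supplementary Material

We use the leave-one-out technique of [11], which also underlies the proofs in [1, 3], and the notion of self-consistency from [12]. Formula (3) is of the type derived in [13]. Adversarially placed non-null $p$-values are used in [14] for a single family. The dyadic pigeonholing in the proof of Proposition 1 is a standard combinatorial device.

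The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the depth. We allow $p$-values in $[0,\infty]$ and any bound $\beta\in(0,1]$ at the root. A tree of depth 0 is a single leaf, rejected when its $p$-value is at most $\beta$.

### Preliminaries

For a set $A$ of leaves, let $r_v(A)$ be the number of children of $v$ whose subtrees meet $A$. Put
$$t_j(A)=\beta\prod_{v\prec j}\frac{r_v(A)}{m_v},$$
which is nondecreasing in $A$. Call $A$ *self-consistent* if $p_j\le t_j(A)$ for all $j\in A$.

**Lemma 1.**

*(a) The set $\mathcal R$ is the largest self-consistent set, and it is nonempty exactly when the $p$-value of the root is at most $\beta$.*

*(b) We have $\mathcal R\subseteq\mathcal R^j$ and $\alpha(j)=t_j(\mathcal R^j)$. Moreover, $j\in\mathcal R$ if and only if $p_j\le\alpha(j)$, and in that case $\mathcal R=\mathcal R^j$.*

*Proof.* (a) We use induction on the depth. Suppose BH rejects $r^*$ of the $m$ children of the root. A set meeting exactly $r$ of their subtrees is self-consistent if and only if each of its $r$ parts is self-consistent for the bound $\beta r/m$. By induction this requires $r$ children with $p$-values at most $\beta r/m$, so $r\le r^*$. Each part is then self-consistent for $\beta r^*/m$, and hence lies in $\mathcal R$. The set $\mathcal R$ meets exactly $r^*$ subtrees and is itself self-consistent. Finally, $r^*\ge1$ exactly when the Simes $p$-value is at most $\beta$.

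(b) Lowering $p_j$ preserves self-consistency, so $\mathcal R\subseteq\mathcal R^j$. The formula for $\alpha(j)$ is the definition of TreeBH. If $j\in\mathcal R$, then $p_j\le t_j(\mathcal R)\le\alpha(j)$. If $p_j\le\alpha(j)$, then $\mathcal R^j$ is self-consistent for the original $p$-values, so $\mathcal R=\mathcal R^j\ni j$. ∎

By (a), a leaf $p$-value above $\beta$ can be replaced by $\infty$ without changing the outcome.

For any node $u$, set the $p$-value of one leaf at or below $u$ to 0. Let $\alpha(u)$ be the bound that $u$ then receives, and $r(u)$ the number of rejections then made in the family containing $u$. Since $p_u$ becomes 0, neither quantity depends on the chosen leaf. We have $\alpha(\text{root})=\beta$, and for a child $u$ of $v$,
$$\alpha(u)=\alpha(v)\,r(u)/m_v\le\alpha(v). \tag{2}$$
Apply Lemma 1(b) to the tree cut at the level of $u$. It shows that $u$ is rejected if and only if $p_u\le\alpha(u)$, and that $u$ then receives the bound $\alpha(u)$.

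For a leaf $j$ at or below $u$, write $w_{j|u}=\prod_{u\preceq v\prec j}1/m_v$. These weights sum to 1 over $j$. We write $w_j$ when $u$ is the root.

Finally, consider the step-up rule with critical values $s,2s,\dots,Ms\le1$, applied to $a$ zeros and $M-a$ independent uniforms. By Lemma 1(b), its expected number of rejections $e_a$ satisfies $e_a=a+(M-a)s\,e_{a+1}$, with $e_M=M$. Hence
$$e_a=\sum_{k=a}^M k\prod_{i=a}^{k-1}(M-i)s. \tag{3}$$

### Proof of Theorem 1

For a node $u$ and any leaf $j$ at or below it, define
$$\tau(u)=q\prod_{v\prec u}\frac{r_v(\mathcal R\cup\{j\})}{m_v}.$$
This does not depend on $j$. It is the bound that $u$ would receive if it joined the list, together with its ancestors, and nothing else changed. We need two lemmas.

**Lemma 2.** *For every $\ell$, the sum of $\tau(u)$ over the nodes at level $\ell$ is at most $2q\max(R_\ell,1)$.*

**Lemma 3.** *Under A1 and A2, for every leaf $j$ and every $u\preceq j$, we have $\mathbb E[\tau(u)\mid\mathcal R^j]\ge\frac23\alpha(u)$.*

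For a set $A$ of leaves, let $N(A)$ be the weighted number of nodes at levels $1,\dots,L$ whose subtrees meet $A$, with weight $c_\ell$ at level $\ell$. Put $\bar N=\sum_\ell c_\ell\max(R_\ell,1)$. Since $\mathcal R^j$ is nonempty and contains $\mathcal R$, we have $N(\mathcal R^j)\ge\bar N$.

Let $u$ be a true null node, so that all leaves below it are true nulls. Then
$$\mathbf 1\{u\text{ rejected}\}=\sum_{j\succeq u}\mathbf 1\{j\in\mathcal R\}\prod_{u\preceq v\prec j}\frac1{r_v(\mathcal R)},$$
where $j$ runs over leaves. By Lemma 1(b), we may replace $\mathcal R$ by $\mathcal R^j$ and the indicator by $\mathbf 1\{p_j\le\alpha(j)\}$. The set $\mathcal R^j$ is independent of $p_j$, and it determines $\alpha(j)$ and $\alpha(u)$. Using A1, then (2), then Lemma 3,
$$\mathbb E\,\frac{\mathbf 1\{u\text{ rejected}\}}{N(\mathcal R)}
\le\sum_{j\succeq u}w_{j|u}\,\mathbb E\,\frac{\alpha(u)}{N(\mathcal R^j)}
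\le\frac32\sum_{j\succeq u}w_{j|u}\,\mathbb E\,\frac{\tau(u)}{N(\mathcal R^j)}
\le\frac32\,\mathbb E\,\frac{\tau(u)}{\bar N}.$$
Multiply by the weight of $u$ and sum over true null nodes. By Lemma 2, the weighted sum of the $\tau(u)$ is at most $2q\bar N$. Hence $\mathrm{FDR}_c\le3q$. ∎

*Proof of Lemma 2.* For $v$ at level at most $\ell$, let $\Phi(v)$ be the sum of $\tau(u)/\tau(v)$ over the level-$\ell$ nodes $u\succeq v$. Let $R(v)$ be the number of these nodes that are rejected. If $R(v)=0$, then $\Phi(v)=1$.

We show by upward induction that $\Phi(v)\le2R(v)$ when $R(v)\ge1$. This is clear at level $\ell$. Otherwise, suppose $r$ of the $m$ children of $v$ are rejected. The ratio $\tau(u)/\tau(v)$ is $r/m$ for these children and $(r+1)/m$ for the others. Since $r+1\le2R(v)$,
$$\Phi(v)\le\frac rm\,2R(v)+\Big(1-\frac rm\Big)(r+1)\le2R(v).$$
Taking $v$ to be the root proves the lemma. ∎

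*Proof of Lemma 3.* Condition on $\mathcal R^j=A$. By Lemma 1(a), this event is the intersection of $\{p_i\le t_i(A)\text{ for }i\in A\setminus\{j\}\}$ with an event that depends only on the $p$-values outside $A$. The ratios $p_i/t_i(A)$, $i\in A\setminus\{j\}$, are therefore conditionally independent. By A2, their distribution functions satisfy
$$F_i(x\,t_i(A))/F_i(t_i(A))\ge x,\qquad 0<x\le1 .$$
So they can be coupled with independent uniforms $U_i$ such that $p_i/t_i(A)\le U_i$.

Run TreeBH with bound 1 on the tree spanned by $A$, giving leaf $i\ne j$ the $p$-value $U_i$ and leaf $j$ the $p$-value $\infty$. Let $B$ be its set of rejected leaves. Then $B$ is self-consistent in the original problem, so $B\subseteq\mathcal R\subseteq A$. Consequently
$$\frac{\tau(u)}{\alpha(u)}\ \ge\ \Theta:=\prod_{v\prec j}\frac{r_v(B\cup\{j\})}{r_v(A)},$$
because every factor is at most 1.

We prove $\mathbb E\Theta\ge2/3$ by induction on the depth, with $\Theta=1$ at depth 0. In the tree spanned by $A$, every node off the path to $j$ has a uniform Simes $p$-value. Let $v$ be the parent of $j$ and $n$ its number of children in that tree. Let $X$ be the number of rejections of BH at level 1 in this family. It is the step-up rule with critical values $k/n$ applied to $n-1$ uniforms, so $\mathbb P(X=0)=1/n$ by Simes' theorem.

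If $X\ge1$, then $p_v\le1$. Every family above $v$ then has all its $p$-values at most 1 and is rejected in full, so $\Theta=(X+1)/n$.

If $X=0$, then $p_v>1$ and $\Theta=\Theta'/n$. Here $\Theta'$ is the corresponding variable for the tree cut at the level of $v$, with $p_v$ replaced by $\infty$. It is independent of $X$, so by induction
$$\mathbb E\Theta\ge\frac{\mathbb EX+1-1/n}{n}+\frac{2}{3n^2}. \tag{4}$$

Put $b_k=\prod_{i=1}^k(1-i/n)$. By (3), $\mathbb EX=\sum_{k=0}^{n-1}kb_k$. The identity $(k+1)b_k=n(b_k-b_{k+1})$ gives $\sum_{k=0}^{n-1}(k+1)b_k=n$. Since $k\ge\frac23(k+1)$ for $k\ge2$,
$$\mathbb EX\ge\frac23n-\frac23b_0-\frac13b_1=\frac23n-1+\frac1{3n}.$$
Substituting in (4) gives $\mathbb E\Theta\ge2/3$. ∎

### Proof of Theorem 2

The case $L=1$ is the usual result for BH [2, 11], so let $L\ge2$. By adjusting the constants we may assume that $q$ is small, since $q\le W_L(q)\le1$.

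#### Upper bound

Write $\Lambda=\Lambda_{L-1}(K)$, and let $K\ge3$ be the largest integer with
$$2e\,qK\Lambda\le1. \tag{5}$$
Then $K\le1/q$ and $1/K\lesssim q^{\gamma_L}\log^{2L-2}(1/q)$. For any tree, write $R=|\mathcal R|$ and $V=|\mathcal R\cap\mathcal H_0|$.

**Lemma 4.** *For $0\le h\le L$ there is $\theta_h\in(0,1]$, with $1/\theta_h\lesssim\log^hK$, such that for every tree of depth $h$ satisfying A1 and every bound $\beta\le q$,*
$$\mathbb E\exp\{\theta_hV-(3h+1)R/K\}\le2K .$$

Let $Y=\theta_LV-(3L+1)R/K$. By Jensen's inequality, $\mathbb EY_+\le\log(1+2K)$. On the event $R>K$ we have $V/R\le(3L+1+Y_+)/(\theta_LK)$. This event therefore contributes $\lesssim K^{-1}\log^{L+1}K$ to the FDR.

By Lemma 1(b), the event $R\le K$ contributes at most
$$\mathbb E\sum_{j:\,|\mathcal R^j|\le K}\frac{\alpha(j)}{|\mathcal R^j|}.$$
Group the leaves by their ancestor $u$ among the $m$ nodes at level 1. Let $R_u$ be the number of rejected leaves below $u$. Apply Proposition 1 to the subtree of $u$ with bound $\alpha(u)=qr(u)/m$, and use $|\mathcal R^j|\ge\max(R,r(u))$. The group contributes at most $q\Lambda R_u/R$ if $u$ is rejected, and at most $q\Lambda/m$ otherwise. The total is at most $2q\Lambda\le1/K$.

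Thus $\mathrm{FDR}^L\lesssim K^{-1}\log^{L+1}K\lesssim q^{\gamma_L}\log^{3L}(1/q)$.

*Proof of Lemma 4.* For $h=0$, take $\theta_0=1$. Suppose the statement holds for some $h<L$, and write $\theta=\theta_h$ and $c=3h+1$. Put
$$D=2eK(hK)^h,\qquad k=\lceil2\theta^{-1}\log D\rceil,\qquad X=V/k-(c+1)R/K,$$
with $0^0=1$. We first show that, for trees of depth $h$ and $\beta\le q$,
$$\mathbb Ee^X\le1+\beta/(qK). \tag{6}$$

Let $V^j$ be the number of true nulls in $\mathcal R^j\setminus\{j\}$. Lemma 1(b) and A1 give
$$\mathbb E\big[e^{\theta V-(c+1)R/K};V\ge1\big]\le\sum_{j\in\mathcal H_0}\mathbb E\big[\alpha(j)\,e^{\theta(V^j+1)-(c+1)|\mathcal R^j|/K}\big]\le\beta D .$$
For the last inequality, use $\alpha(j)\le\beta w_j|\mathcal R^j|^h$ and $y^he^{-y/K}\le(hK)^h$. Then apply the induction hypothesis with $j$ treated as a false null whose $p$-value is 0.

Since $1/k\le\theta/2$ and $\theta k/2\ge\log D$, it follows that $\mathbb E[e^X;V\ge k]\le\beta$.

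On the event $V<k$ we have $X\le-R/K$, except on $G=\{V\ge1,\ R\le K\}$, where $X\le1$. Write $Z=\min(R,K)$. The sum in Proposition 1 is empty when $R>K$, so
$$\mathbb P(G)\le\mathbb E\sum_{j:\,|\mathcal R^j|\le K}\alpha(j)\le\beta\Lambda(1+\mathbb EZ).$$
Also $e^{-R/K}\le1-Z/(2K)$. Combining these bounds with (5),
$$\mathbb Ee^X\le\beta+1-\frac{\mathbb EZ}{2K}+e\beta\Lambda(1+\mathbb EZ)\le1+2e\beta\Lambda\le1+\frac\beta{qK}.$$
This proves (6).

Now take a tree of depth $h+1$ whose root has $m$ children. If exactly $r\ge1$ of them are rejected, then $R\ge r$. On this event, $V$ and $R$ are sums of the counts obtained by running the $m$ independent subtrees with the fixed bound $\beta r/m$. Summing over $r$ and using (6),
$$\mathbb Ee^{V/k-(c+3)R/K}\le1+\sum_{r=1}^me^{-2r/K}\Big(1+\frac{r}{mK}\Big)^m\le\sum_{r\ge0}e^{-r/K}\le2K .$$
So we may take $\theta_{h+1}=1/k$, and $k\lesssim\log^{h+1}K$. ∎

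#### Lower bound

Let $d=L-1$. Unwind the recursion (1) for $\lambda_d$, choosing maximizers $n_1,n_2,\dots,n_S$. Stop when $n_S=1$ or $n_1+\dots+n_S=d$. With $B_0=1$ and $B_s=B_{s-1}(1-1/n_s)$, we obtain
$$\lambda_d=B_0+\dots+B_{S-1},$$
and all these terms are positive. For a large integer $K$, put
$$\varrho_s=\lceil K^{1-B_s}\rceil\quad(0\le s\le S),\qquad N_s=\Big\lfloor\frac{\varrho_s}{4d\,\varrho_{s-1}}\Big\rfloor\quad(1\le s\le S).$$
Then $N_s\asymp K^{B_{s-1}/n_s}$, and hence
$$\varrho_sN_s^{\,n_s-1}\asymp K,\qquad \prod_sN_s^{\,n_s}\asymp K^{\lambda_d}. \tag{7}$$

*The tree.* The root has $K$ children, which we call *branching* nodes. From level 1 downwards, the branching nodes occupy $n_S$ levels forming band $S$, then $n_{S-1}$ levels forming band $S-1$, and so on to band 1.

A branching node in band $s$ has $\varrho_s$ numbered children. The last $N_s$ are branching nodes, except at the bottom of band 1, where they are true nulls with uniform $p$-values. The other children are *signals*: false nulls with constant $p$-values. Signals and nulls are prolonged to level $L$ by chains. By (7), the number of null leaves is $n_0\asymp K^{1+\lambda_d}$.

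*The $p$-values.* At level 1 put $t(v)=q$ and $\pi(v)=0$. For child number $k$ of a branching node $v$ in band $s$, put
$$t(u)=t(v)\frac{k}{\varrho_s},\qquad
\pi(u)=\begin{cases}\pi(v)/\varrho_s,&k=1,\\ (1+1/\varrho_s)\,t(u),&k\ge2.\end{cases}$$
Give each signal $u$ the $p$-value $\pi(u)\le2q$. Family sizes do not increase from one band to the next one down, so $\pi(v)\le(1+1/\varrho_s)t(v)$.

If all nulls below a branching node $v$ in band $s$ have $p$-value $\infty$, upward induction shows that its Simes $p$-value is $\pi(v)$. Such a node also has the following property.

$(*)$ If $v$ receives a bound below $(1+1/\varrho_s)t(v)$, then at most one leaf below it is rejected.

Indeed, BH cannot then reject $k\ge2$ children, and child number 1 is a signal.

*One small null.* Set one null $p$-value $p_j$ to 0 and all the others to $\infty$. Every node at level 1 is rejected and receives the bound $q$.

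Suppose a branching node $v\prec j$ in band $s$ receives the bound $t(v)$. In units of $t(v)/\varrho_s$, each child number $i$ off the path to $j$, other than a null, has $p$-value at most $i+1$. This value exceeds $i$ when $i\ge2$. So if the path continues through the branching child $u$ with number $k$, BH rejects exactly $k$ children, and $u$ receives $t(u)$. At the last branching node, BH rejects $\varrho_1-N_1+1$ children. Therefore
$$\alpha(j)\ge q\,(1-1/(4d))^d\ge3q/4 .$$

To bound $|\mathcal R^j|$, note first that by $(*)$ the other $K-1$ nodes at level 1 contribute one leaf each. Next, let $v\prec j$ be a branching node in band $s$. If $s\ge2$, consider a branching node $v'$ below $v$, off the path, at the top of band $s-1$. It receives a bound of at most $t(v)$, while
$$t(v')\ge t(v)(1-N_s/\varrho_s)^{d}\ge t(v)\Big(1-\frac1{4\varrho_{s-1}}\Big).$$
So $(*)$ applies to $v'$. For every $s$, the off-path children of $v$ thus contribute at most one rejected leaf for each child of a band-$s$ branching node at or below $v$. There are at most $n_s\varrho_sN_s^{\,n_s-1}\lesssim K$ such children. Summing along the path gives $|\mathcal R^j|\lesssim K$.

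*The probability.* Choose the largest $K$ with $n_0q\le1/2$. Then $n_0q\asymp1$ and $K\asymp q^{-\gamma_L}$. With probability at least $n_0(3q/4)(1-q)^{n_0-1}\gtrsim1$, exactly one null $p$-value is at most $q$, and it is at most $3q/4$. On that event, Lemma 1 gives $V=1$ and $R\lesssim K$. Hence $\mathrm{FDR}^L\gtrsim1/K\asymp q^{\gamma_L}$.

#### Growth of the exponents

Taking $n=k$ in (1) shows by induction that $\lambda_{k(k+1)/2}\ge(k+1)/2$ for $k\ge1$. For $d\ge1$, choose the largest $k$ with $k(k+1)/2\le d$. Then $\sqrt{2d}<k+3/2$, so $\lambda_d\ge\sqrt{d/2}-1/4$.

For the upper bound, assume $\lambda_{d-n}\le z+1/2$, where $z=\sqrt{(d-n)/2}$. Put $t=(z+1/2)/n$. The corresponding term in (1) is at most $\frac12+(z+1-t)$. If $t\ge1$, then $z+1-t\le z$. If $t<1$, then
$$(z+1-t)^2-z^2=(1-t)(2z+1-t)\le2nt(1-t)\le n/2 .$$
In both cases $z+1-t\le\sqrt{d/2}$. This completes the proof of Theorem 2. ∎

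### Proof of Proposition 1

The case $h=0$ is trivial, so let $h\ge1$.

**Step 1: reduction to $\mathcal R=\emptyset$.** Suppose the result is known in that case, and let $\mathcal R\ne\emptyset$. The leaves in $\mathcal R$ contribute at most $\beta|\mathcal R|$. Assign every other leaf to its lowest ancestor $v$ that has a rejected leaf below it. There are at most $h|\mathcal R|$ such nodes.

Such a node $v$ receives the bound $\alpha(v)\le\beta$ and rejects $r\ge1$ children. In the subtree of $v$, replace each rejected child by a chain with $p$-value $(r+\frac12)\alpha(v)/m_v$. With bound $\alpha(v)$, the modified subtree has no rejections.

For each other child $u$ we have $r(u)\ge r+1$ both before and after the change, so $r(u)$ is unchanged. For leaves $j$ below $u$, the value $\alpha(j)$ is therefore unchanged, and $|\mathcal R^j|$ in the modified subtree is no larger than before. Applying the known case to each modified subtree gives the result, with a larger constant.

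**Step 2: ranks.** From now on $\mathcal R=\emptyset$, so $p_u>\alpha(u)$ for every node. Rank the children of a node $v$ by increasing $p$-value, breaking ties arbitrarily. Let $k(u)$ be the rank of $u$, and put
$$x(u)=\frac{m_vp_u}{\alpha(v)}=r(u)\,\frac{p_u}{\alpha(u)}.$$
Since $p_v>\alpha(v)$, the child of rank $k$ has $x>k$ for every $k$. If setting $p_u$ to 0 gave $r>k(u)$ rejections, the child of rank $r$ would have $x\le r$, which is impossible. Hence
$$r(u)\le k(u)<x(u),\quad\text{and the } r(u)-1\text{ lowest-ranked children have }x\le r(u). \tag{8}$$

**Step 3: a homogeneous subtree.** Consider a leaf with $|\mathcal R^j|\le K$. At each level $l$ of its path, round $r(u)\le K$ down to a power of two, $\rho_l$. There are $\lesssim\log^hK$ possible sequences $(\rho_l)$, so it suffices to treat the class of leaves that share one sequence.

If all $\rho_l=1$, then $\alpha(j)=\beta w_j$, and the class contributes at most $\beta$. Otherwise, let $g$ be the last level with $\rho_g\ge2$, and put
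$$\delta_l=1/\max_{l\le i\le g}\rho_i\quad(l\le g),\qquad \delta_{g+1}=1 .$$
These numbers are nondecreasing, and $1/K\le\delta_l\le1/2$ for $l\le g$. Let $T_0$ be the union of the paths to the leaves of the class.

We claim the following for $l\le g$, for $v\in T_0$ at level $l-1$, and for any child $u\in T_0$ of $v$:
$$\text{BH at level }(1+2\delta_l)\alpha(v)\text{ rejects at least }\frac{r(u)}{1+2\delta_l}\text{ children of }v. \tag{9}$$
In particular, $p_v\le(1+2\delta_l)\alpha(v)$.

We prove (9) by induction from $l=g$ to $l=1$. If $\delta_l=1/\rho_l$, as holds for $l=g$, then $r(u)\le(1+2\delta_l)(r(u)-1)$. By (8), at least $r(u)-1$ children are rejected. Otherwise $\delta_l=\delta_{l+1}$, and the induction hypothesis gives $x(u)\le(1+2\delta_l)r(u)$. Since $k(u)\ge r(u)$, at least $r(u)$ children are rejected.

It follows from (8) and (9) that every $u\in T_0$ at a level $1\le l<g$ satisfies
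$$r(u)\le k(u)<(1+2\delta_{l+1})\,r(u)<4\rho_l . \tag{10}$$

We now prune $T_0$. For $l=g-1,\dots,1$ in turn, group the remaining nodes at level $l-1$ by the dyadic range of their number of remaining children. Keep only the group with the most remaining descendants at level $g-1$. By (10), each step loses a factor $\lesssim\log K$ of these descendants.

In the resulting tree $T$, for $l<g$, every node at level $l-1$ has at least $N_l$ and fewer than $2N_l$ children. Here $N_l$ is an integer with $1\le N_l<4\rho_l$. Put $N_g=\rho_g$.

For $v\in T_0$ at level $g-1$, each leaf of the class below $v$ has $\alpha(j)\le2\beta\rho_gw_{j|v}$. So the class contributes $\lesssim\beta\log^hK\prod_{l\le g}N_l$, and it remains to prove
$$\prod_{l=1}^gN_l\lesssim K^{\lambda_g}. \tag{11}$$

**Step 4: blocks of levels.** Put $\phi_l=(N_l-1)/(8\rho_l)<1/2$. Split $\{1,\dots,g\}$ into consecutive blocks as follows. A block that starts at $i$ ends at the first $l\ge i$ for which
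$$\phi_i+\dots+\phi_l\le4h\,\delta_{l+1}. \tag{12}$$
This inequality always holds at $l=g$. We show that a block of length $n=l-i+1$ satisfies
$$\prod_{t=i}^lN_t\lesssim\min\Big\{\Big(\frac{\delta_{l+1}}{\delta_i}\Big)^n,\ K\delta_{l+1}\Big\}. \tag{13}$$

By (12), $N_t\le1+32h\rho_t\delta_{l+1}$ throughout the block. Since $\rho_t\le1/\delta_i$ and $\delta_i\le\delta_{l+1}$, this gives the first bound. Since $1/\delta_i\le K$, it also gives the second when $n=1$.

Suppose $n\ge2$. Inequality (12) fails at $l-1$ and holds at $l$, so $\delta_l<\delta_{l+1}$. Hence $\delta_l=1/\rho_l$ and $N_l\lesssim\rho_l\delta_{l+1}$. It now suffices to prove
$$\rho_l\prod_{t=i}^{l-1}N_t\le2^hK, \tag{14}$$
which we do by exhibiting that many rejections in a single set $\mathcal R^j$.

For $v\in T$ at level $t-1$, where $t<g$, let $u^*$ be its highest-ranked child in $T$. Call its $\lceil N_t/2\rceil$ lowest-ranked children in $T$ *low*. A low child $u$ has $k(u^*)-k(u)\ge(N_t-1)/2$. By (2) and (10),
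$$\log\frac{\alpha(u^*)}{\alpha(u)}\ge\log\frac{k(u^*)}{k(u)}-2\delta_{t+1}\ge\phi_t-2\delta_{t+1}. \tag{15}$$

Say that a node $u$ has *excess* $b$ if it receives a bound of at least $e^b\alpha(u)$. Suppose the $p$-values below $v$ are the original ones and $v$ has excess $b\ge2\delta_t$. By (9), its children receive a bound of at least $e^{b-2\delta_t}\alpha(u^*)$. By (15), its low children then have excess $b+\phi_t-4\delta_{t+1}$.

Now fix $v\in T$ at level $i-1$. Choose a leaf $j$ of the class below its child $u^*$, and set $p_j=0$. Since $\phi_i>0$, we have $N_i\ge2$, so $u^*$ is not low. The low children of $v$ receive the bound $\alpha(u^*)$, and by (15) they have excess $\phi_i-2\delta_{i+1}$.

By induction on $t=i,\dots,l-1$, at least $\prod_{s=i}^t(N_s/2)$ nodes of $T$ at level $t$, none above $j$, have excess
$$\phi_i+\dots+\phi_t-\{4(t-i)+2\}\delta_{t+1}\ \ge\ 2\delta_{t+1}.$$
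The inequality holds because (12) fails at $t$, and it allows the induction to continue.

By (9), each of the nodes obtained at level $l-1$ rejects at least $\rho_l/2$ children. Each of those children has a rejected leaf at or below it. Since $|\mathcal R^j|\le K$, this proves (14), and hence (13).

**Step 5: combining the blocks.** Put $y_l=K\delta_l\in[1,K]$. We show that $\prod_{t\le l}N_t\lesssim y_{l+1}^{\lambda_l}$ whenever $l$ ends a block.

Let the block start at $i$ and have length $n$. Write $y_i=y_{l+1}^{\,b}$ with $0\le b\le1$. By (13) and induction on the blocks, the product is $\lesssim y_{l+1}^{f(b)}$, where
$$f(b)=b\,\lambda_{l-n}+\min\{1,\ n(1-b)\}.$$
The function $f$ is nondecreasing up to $b=1-1/n$ and linear after that point. Therefore
$$f(b)\le\max\Big\{1+\Big(1-\frac1n\Big)\lambda_{l-n},\ \lambda_{l-n}\Big\}\le\lambda_l .$$
At $l=g$ we have $y_{g+1}=K$, which gives (11). Since $\lambda_g\le\lambda_h$, the proposition follows. ∎
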